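# Ultra-high Dimensional Quantile Screening via Density Weighted Variance: A Phase Transition at Twice the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The best worst-case sure screening probability is studied for the quantile version of the Density Weighted Variance (DWV) criterion. Among $p\ge n$ covariates with bounded densities, at most $a$ are active, each with DWV at least $\epsilon\to0$ and Sobolev smoothness $s>1/2$. A procedure retains at most $d$ covariates, where $a\le d\le\sqrt p$ and $\log p=o(n)$. The response is continuous, and no bound is placed on its conditional density.

When $\epsilon$ is of larger order than the nonparametric testing rate, the best probability is determined up to $o(1)$ in terms of the sharp constant of Nash's inequality. If in addition $\epsilon=o(n^{-2s/(2s+1)})$, it equals $1/(1+\lfloor a/(d-a+1)\rfloor)+o(1)$. In this range, no procedure retaining $2a-1$ covariates can guarantee a limiting probability above $1/2$, whereas an explicit procedure retaining $2a$ succeeds with probability tending to one. In the same range, if $a\ge2$, every procedure that dichotomizes the response at its sample quantile fails in the worst case, even for any $d=o(p)$.

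**Keywords:** Model-free variable screening; Density weighted variance; Quantile regression; Minimax lower bound; Nash inequality

## 1. Introduction

A screening procedure replaces a very large set of covariates by a short list that should contain every active one. Its quality depends on how weak the signals may be and on how short the list is. In this paper we study both questions for screening at a given quantile of the response.

Fan and Lv [1] introduced sure independence screening. He et al. [2] developed a quantile version based on splines, assuming conditional densities bounded above and below near the quantile. Shao and Zhang [3] and Wu and Yin [4] applied dependence measures to the indicator that the response lies below its sample quantile. Building on the statistic of Zheng [5], Zhou and Chen [6] proposed DWV-SIS. They stated its sure screening property for mean regression with signals of order $n^{-\kappa}$, $\kappa<1/2$. They passed to quantile regression by the same dichotomization, without a separate analysis or a condition on the conditional density.

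The natural benchmark is the testing rate of Ingster [7], whose versions for many covariates appear in Butucea and Stepanova [8] and Kotekal and Gao [9]. For quantile models, Zheng [10], Horowitz and Spokoiny [11] and Maistre et al. [12] studied smoothing tests under density conditions that make estimation of the quantile harmless. Zhang et al. [13] imposed quantile independence locally around the level of interest. We know of no earlier lower bound that measures the cost of the unknown quantile when such conditions are absent.

The purpose of this paper is to find that cost. We assume a continuous response, bounded covariate densities and Sobolev smoothness $s>1/2$, together with the growth condition (C.1) below. Let $a$ bound the number of active covariates, and consider signals of larger order than the testing rate. There are three findings.

1. With fewer than $2a$ covariates retained, sure screening requires signals of larger order than the *estimation* rate $n^{-2s/(2s+1)}$. We obtain the best success probability exactly in the limit.
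2. With $2a$ covariates retained, this cost disappears.
3. For $a\ge2$, procedures that dichotomize at the sample quantile pay the cost for every list size $o(p)$. We also find how large a bound on the conditional density can be before this happens.

For instance, take $s=2$ and $p$ polynomial in $n$. Then DWV-SIS with a suitable bandwidth works for $\kappa<4/5$, and it fails for $4/5<\kappa<8/9$ if $a\ge2$. A modified procedure retaining $2a$ covariates works for all $\kappa<8/9$. No procedure retaining at most $\sqrt p$ covariates works for $\kappa\ge8/9$.

Section 2 gives the setting and the main theorem. Section 3 presents the modified procedure, and Section 4 treats procedures based on the sample quantile. Section 5 constructs the least favorable example. Proofs are collected in the Appendix.

## 2. DWV Criterion for Quantile Regression

We first describe the criterion and the source of the difficulty. We then state the assumptions and the main result.

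### Preliminaries and motivation

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X_1,\dots,X_p,Y)$. Fix $\tau\in(0,1)$ and put $\sigma^2=\tau(1-\tau)$. Let $F$ and $Q_\tau$ be the distribution function and $\tau$-quantile of $Y$, and let $f_k$ be the density of $X_k$. The quantile criterion of [6] is

$$V_k=\|g_k\|_2^2,\qquad g_k(x)=\{P(Y\le Q_\tau\mid X_k=x)-\tau\}f_k(x). \tag{1}$$

As in [6], activity is defined marginally: $A=\{k:V_k>0\}$.

Two observations motivate the results. First, moving the cut point past probability mass $\delta$ adds to $g_k$ a nonnegative function with integral $\delta$. If this function is a spike of width $w$, its squared norm is about $\delta^2/w$. A shift too small to detect can therefore switch a covariate on or off.

Second, $g_k$ is monotone in the cut point. A covariate that is inactive at two cut points is then inactive between them. Hence all candidate active sets lie in the union of two of them.

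### The best sure screening probability

Fix $s>1/2$, $L>0$ and $M\ge1$. With $\mathcal F$ the Fourier transform, write
$$|v|_s^2=\frac1{2\pi}\int|\xi|^{2s}|\mathcal Fv(\xi)|^2\,d\xi .$$
For integer $s$ this is $\|v^{(s)}\|_2^2$. Let $\mathcal P$ be the class of distributions satisfying the following assumptions.

**(A.1)** $|A|\le a$, and $V_k\ge\epsilon$ for every $k\in A$.

This is the minimum signal assumption of [6], with a bound on the sparsity.

**(A.2)** $F$ is continuous, and $f_k\le M$ for all $k$.

The covariates may have unbounded support and arbitrary dependence on each other.

**(A.3)** $|g_k|_s\le L$ for all $k$.

Smoothness is required only at level $\tau$, so it holds automatically for inactive covariates.

The numbers $p,a,d,\epsilon$ may depend on $n$, subject to the following condition.

**(C.1)** $p\ge n$, $t:=\log p=o(n)$, $1\le a\le d\le\sqrt p$, and $\epsilon\to0$.

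We study
$$\Pi_n=\sup_{|\hat A|\le d}\ \inf_{P\in\mathcal P}P(A\subset\hat A), \tag{2}$$
where the supremum covers all procedures, including randomized ones. The testing rate is
$$\rho=(\sqrt t/n)^{4s/(4s+1)}+t/n. \tag{3}$$

The answer has two ingredients. The first is the sharp constant in the inequality of Nash [14] for nonnegative functions:
$$N_s=\inf_\psi N(\psi),\qquad N(\psi)=\frac{\|\psi\|_1\,|\psi|_s^{1/(2s)}}{\|\psi\|_2^{1+1/(2s)}}. \tag{4}$$
The infimum is over nonzero $\psi\ge0$ in $L^1\cap H^s$. It is positive, because $\|\psi\|_2^2\le R\|\psi\|_1^2/\pi+R^{-2s}|\psi|_s^2$ for all $R>0$. The result of Carlen and Loss [15] gives $N_1=(16\pi^2/27)^{1/4}$. Define
$$\delta=N_sL^{-1/(2s)}\epsilon^{(2s+1)/(4s)},\qquad \theta_n=\frac{\sqrt n\,\delta}{\sigma},\qquad J=1+\Big\lfloor\frac a{d-a+1}\Big\rfloor. \tag{5}$$

The second ingredient is a Gaussian decision problem. Let $G_J(\theta)$ be the largest worst-case probability of identifying $j\in\{1,\dots,J\}$ from one observation with law $N(j\theta,1)$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Then
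$$G_1=1,\qquad G_2(\theta)=\Phi(\theta/2),\qquad G_J(0)=1/J,$$
and $G_J(\theta)$ decreases to $G_\infty(\theta)=2\Phi(\theta/2)-1$ as $J\to\infty$. Lemma 4 gives a recursion for every $J$.

**Theorem 1.** Assume (C.1).

(i) If $\epsilon/\rho\to\infty$, then
$$\Pi_n=G_J(\theta_n)+o(1). \tag{6}$$

(ii) There is a constant $c_0>0$ such that $\epsilon\le c_0\rho$ implies $\Pi_n\to0$.

Part (i) is the main result. Part (ii) uses the classical method of [7] and is included to complete the picture. We do not determine the limit at the boundary $\epsilon\asymp\rho$.

Note that $J=1$ exactly when $d\ge2a$. For $d<2a$ and $\epsilon/\rho\to\infty$, sure screening is therefore possible if and only if $\epsilon n^{2s/(2s+1)}\to\infty$. The range
$$\rho\ll\epsilon\ll n^{-2s/(2s+1)} \tag{7}$$
is nonempty whenever $\log p=o(n^{1/(2s+1)})$. Throughout this range, $\Pi_n=1/J+o(1)$. Table 1 illustrates the result.

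| $d$ | 10 | 11 | 12 | 13–14 | 15–19 | $\ge20$ |
|---|---|---|---|---|---|---|
| $\lim\Pi_n$ | 1/11 | 1/6 | 1/4 | 1/3 | 1/2 | 1 |

**Table 1:** The best sure screening probability in the range (7), for $a=10$.

## 3. DWV-SIS with a Scanned Quantile

In this section we give the procedure for $d\ge2a$. Let $R_i$ be the rank of $y_i$ and $K_h$ the $N(0,h^2)$ density. For $m=0,\dots,n$, compute the DWV statistic with the response cut at rank $m$:
$$\hat V_{k,h}(m)=\frac1{n(n-1)}\sum_{i\ne j}K_h(x_{k,i}-x_{k,j})\,[1(R_i\le m)-\tau]\,[1(R_j\le m)-\tau]. \tag{8}$$

Let $\mathcal H$ be the set of powers of two in $[t/n,1]$. Put $\alpha_h=C_0(\sqrt{t/h}+t)/n$, where $C_0=C_0(M)$ is the constant of Lemma 1.

**Step 1:** For each $m$, form $B(m)=\{k:\hat V_{k,h}(m)>\alpha_h\text{ for some }h\in\mathcal H\}$.

**Step 2:** Find the smallest rank $m_-$ and the largest rank $m_+$ at which $|B(m)|\le d/2$.

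**Step 3:** Return $\hat A=B(m_-)\cup B(m_+)$, or the empty set if no such rank exists.

**Theorem 2.** Assume (C.1) and $d\ge2a$. There is a constant $C_1$ such that, if $\epsilon\ge C_1\rho$, then for all large $n$,
$$\inf_{P\in\mathcal P}P(A\subset\hat A)\ge1-3/n.$$

The procedure always has $|\hat A|\le d$, and it does not use $a$, $\epsilon$, $s$ or $L$. The use of several bandwidths follows [11]. Trying all values of a quantile parameter is familiar from test inversion, as in Chernozhukov et al. [16]. The additional point here is that the two extreme sparse values suffice.

## 4. DWV-SIS with the Sample Quantile

Let $\hat Q_\tau$ be the response of rank $\lceil n\tau\rceil$. Call a procedure *dichotomized* if it uses the responses only through the signs of $y_i-\hat Q_\tau$. The quantile procedures of [3,4] are dichotomized. So is DWV-SIS, provided its bandwidth is deterministic or chosen from these signs and the covariates.

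To connect with the usual density conditions, let $\mathcal P_\Lambda$ be the part of $\mathcal P$ satisfying one more assumption.

**(A.4)** For every $k$, $F(Y)$ has a conditional density given $X_k$ that is at most $\Lambda$.

Here $\Lambda\in[1,\infty]$ may depend on $n$, and $\Lambda=\infty$ means no restriction. Put
$$r_n=\min\{\Lambda/n,\ n^{-2s/(2s+1)}\}.$$

**Theorem 3.** Assume (C.1) and $\epsilon/\rho\to\infty$.

(i) Suppose $\epsilon/r_n\to\infty$. Let $h$ be the largest power of two with $L^2h^{2s}\le\epsilon/2$. Then $\hat V_{k,h}(\lceil n\tau\rceil)$ ranks every active covariate above every inactive one, with probability tending to one uniformly over $\mathcal P_\Lambda$.

(ii) Suppose $\epsilon/r_n\to0$ and $a\ge2$. Then every dichotomized procedure with $|\hat A|\le d$ satisfies
$$\inf_{P\in\mathcal P_\Lambda}P(A\subset\hat A)\to0.$$
This remains true if $d\le\sqrt p$ is relaxed to $d=o(p)$.

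(iii) Suppose $\epsilon/r_n\to0$. Then the value (2), with $\mathcal P_\Lambda$ in place of $\mathcal P$, is $1/J+o(1)$.

Thus a fixed bound $\Lambda$ removes the transition at $2a$, in agreement with the classical theory. When the range (7) is nonempty, $\Lambda$ may grow at order $n\rho$ without affecting the rate, but no faster.

## 5. Least Favorable Example

The lower bounds in Theorems 1(i) and 3 come from one construction. Its response is bounded and each covariate is standard normal.

**Example 1.** Fix an integer $J_0\ge2$ and a smooth compactly supported probability density $\psi$. Take $w,\Delta>0$ with $w\to0$ and $\Delta/w\to0$, and put
$$\psi_w=w^{-1}\psi(\cdot/w),\qquad v=\psi_w-\varphi,\qquad \beta=\sqrt{\Delta/w}.$$

The response is supported on consecutive unit intervals
$$E_-,\ D_-,\ I_1,\ \dots,\ I_{J_0-1},\ D_+,\ E_+,$$
and is uniform within each. Under $P_j$, $1\le j\le J_0$, their masses are
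$$P_j(I_i)=\Delta,\qquad P_j(D_\pm)=\beta,\qquad P_j(E_-)=\tau-\beta-(j-1)\Delta,$$
with the remainder on $E_+$. Hence $I_i$ lies below $Q_\tau$ if $i<j$, and above it otherwise.

Given $Y=y$, the covariates are independent, and $X_k$ has density $\varphi+c_k(y)v$. This conditional law does not depend on $j$. Table 2 lists the choices of $c_k$.

| Type | $c_k$ | $g_k$ under $P_j$ |
|---|---|---|
| $i^+$ | $1_{I_i}-(\Delta/\beta)1_{D_+}$ | $\Delta v\,1(i<j)$ |
| $i^-$ | $1_{I_i}-(\Delta/\beta)1_{D_-}$ | $-\Delta v\,1(i\ge j)$ |
| $*$ | $(\Delta/\beta)(1_{D_+}-1_{D_-})$ | $-\Delta v$ |
| $0$ | $0$ | $0$ |

**Table 2:** Covariate types in Example 1.

These are valid densities for large $n$. For $0\le c_k\le1$ they are mixtures of $\varphi$ and $\psi_w$. For $c_k=-\Delta/\beta$, the subtracted spike is supported near zero and has height $\beta\|\psi\|_\infty\to0$.

Since $Ec_k(Y)=0$, we have $f_k=\varphi$ and $g_k=E[c_k(Y)1(Y\le Q_\tau)]\,v$. This gives the last column of the table. Consequently $P_j\in\mathcal P$ whenever at most $a$ covariates are active and
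$$\Delta\|v\|_2\ge\sqrt\epsilon,\qquad \Delta|v|_s\le L. \tag{9}$$

## Appendix

Throughout, $n$ is large, and error terms are uniform over the class considered. Constants $c,C$ do not depend on $n$.

### Auxiliary lemmas

Put $U_i=F(y_i)$ and $m_0=\#\{i:U_i\le\tau\}$. The $U_i$ are uniform and almost surely have the same ranks as the $y_i$. Define
$$g_{k,u}(x)=\{P(F(Y)\le u\mid X_k=x)-\tau\}f_k(x),$$
so that $g_{k,\tau}=g_k$. For $u\le u'$,
$$g_{k,u'}-g_{k,u}\ge0,\qquad \int(g_{k,u'}-g_{k,u})=u'-u. \tag{10}$$

For $v\in L^2$, let
$$W_h(v)=\langle v,K_h*v\rangle=\|K_{h/\sqrt2}*v\|_2^2=\frac1{2\pi}\int e^{-h^2\xi^2/2}|\mathcal Fv(\xi)|^2d\xi .$$
Gaussian convolution preserves order, and $x\le y\le z$ implies $y^2\le x^2+z^2$. Hence
$$W_h(g_{k,u})\le W_h(g_{k,u'})+W_h(g_{k,u''})\qquad(u'\le u\le u''). \tag{11}$$
Restricting the Fourier integral to $|\xi|\le R$ gives
$$W_h(v)\ge e^{-h^2R^2/2}\big(\|v\|_2^2-R^{-2s}|v|_s^2\big). \tag{12}$$

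**Lemma 1.** There is $C_0=C_0(M)$ for which the following event has probability at least $1-3/n$. There are levels $u_0<\dots<u_n$ such that $u_{m_0}=\tau$, exactly $m$ of the $U_i$ are at most $u_m$, and
$$|\hat V_{k,h}(m)-W_h(g_{k,u_m})|\le\tfrac12W_h(g_{k,u_m})+\alpha_h \tag{13}$$
for all $k$, all $m$ and all $h\in\mathcal H$.

*Proof.* We use the inequality of Giné et al. [17]; see also [18]. If $\Gamma_2$ is a bounded symmetric canonical kernel and $Z_i$ are i.i.d., then for $x\ge1$, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}\Gamma_2(Z_i,Z_j)\Big|\le C\Big\{n\|\Gamma_2\|_{L^2}x^{1/2}+n\|\Gamma_2\|_{\rm op}x+n^{1/2}\sup_z\|\Gamma_2(z,\cdot)\|_{L^2}x^{3/2}+\|\Gamma_2\|_\infty x^2\Big\}.$$
Here $C$ is universal, and $\|\cdot\|_{\rm op}$ is the norm of the integral operator on $L^2$ of the law of $Z_1$.

Fix $k,h,u$. Write $g=g_{k,u}$, $W=W_h(g)$, $Z=(X_k,U)$ and $e(Z)=1(U\le u)-\tau$. Let $T$ be the U-statistic with kernel
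$$\Gamma(Z,Z')=K_h(X_k-X_k')e(Z)e(Z').$$
Its mean is $W$. The function $\Gamma_1(Z)=E[\Gamma(Z,Z')\mid Z]=e(Z)(K_h*g)(X_k)$ satisfies $|\Gamma_1|\le M$ and $E\Gamma_1^2\le M\|K_h*g\|_2^2\le MW$.

The canonical part $\Gamma_2$ of $\Gamma$ satisfies
$$\|\Gamma_2\|_\infty\le C/h,\qquad \sup_zE\,\Gamma_2(z,Z)^2\le C/h,\qquad \|\Gamma_2\|_{\rm op}\le\|\Gamma\|_{\rm op}\le M.$$
For the last bound, note that $x\mapsto E[\phi(Z)e(Z)\mid X_k=x]f_k(x)$ has squared $L^2$ norm at most $ME\phi^2$, and convolution with $K_h$ is a contraction.

Apply Bernstein's inequality to the linear part of the Hoeffding decomposition and the quoted inequality to $\Gamma_2$, both with $x=7t$. Outside probability $Cp^{-7}$,
$$|T-W|\le C\Big\{\sqrt{\frac{Wt}n}+\frac{\sqrt{t/h}}n+\frac tn+\frac{(t/n)^{3/2}}{\sqrt h}+\frac{(t/n)^2}h\Big\}.$$
Since $h\ge t/n$, this is at most $W/2+\alpha_h$ for a suitable $C_0(M)$.

Take a union bound over $k$, over $h\in\mathcal H$, and over $u$ equal to $\tau$ or a multiple of $n^{-3}$. There are at most $p^5$ triples, so the failure probability is at most $1/n$. Outside a further probability $(n+1)n^{-2}\le2/n$, all $n+1$ uniform spacings exceed $n^{-3}$. Each spacing then contains a grid point $u_m$, and we choose $u_{m_0}=\tau$. At $u=u_m$ we have $T=\hat V_{k,h}(m)$. ∎

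We record three consequences on this event. Define $B^+(m)$ like $B(m)$, with threshold $13\alpha_h$. By (13),
$$k\notin B(m)\ \Longrightarrow\ W_h(g_{k,u_m})\le4\alpha_h\quad\text{for all }h\in\mathcal H. \tag{14}$$

Suppose $m'\le m\le m''$ and $k\notin B(m')\cup B(m'')$. Then (11) and (14) give $W_h(g_{k,u_m})\le8\alpha_h$, so $\hat V_{k,h}(m)\le13\alpha_h$. Thus
$$B^+(m)\subset B(m')\cup B(m'')\qquad(m'\le m\le m''). \tag{15}$$

Finally, let $h_*$ be the power of two in $[\rho^{1/(2s)},2\rho^{1/(2s)})$. It belongs to $\mathcal H$ because $s>1/2$, and $\alpha_{h_*}\le2C_0\rho$ by (3). If $k\in A$ and $\epsilon\ge C_1\rho$ with $C_1$ large, then (12) with $R=1/h_*$ gives
$$W_{h_*}(g_k)\ge e^{-1/2}(\epsilon-4^sL^2\rho)>28\alpha_{h_*}.$$
For inactive $k$, $g_k=0$. Hence (13) yields
$$B(m_0)=B^+(m_0)=A. \tag{16}$$

**Lemma 2.** Suppose $\epsilon/\rho\to\infty$. On the event of Lemma 1, if $A\not\subset B(m)$, then $|u_m-\tau|\ge(1-o(1))\delta$. The $o(1)$ term is deterministic.

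*Proof.* Take $k\in A\setminus B(m)$ and put $v=g_{k,u_m}$. By (14), $W_{h_*}(v)\le C\rho$. Let $\gamma=\rho/\epsilon\to0$, and define $b$ by $b^{2s}=\epsilon\gamma^{1/2}$. Then $b\ge h_*$, so
$$\|K_b*v\|_2^2\le W_{h_*}(v)=o(\epsilon),$$
$$|K_b*v|_s^2\le\sup_\xi\big(|\xi|^{2s}e^{-b^2\xi^2/2}\big)\,W_{h_*}(v)\le Cb^{-2s}\rho=C\gamma^{1/2}.$$

Apply (12) with bandwidth $\sqrt2\,b$ and $R^{-2s}=\epsilon\gamma^{1/4}$. Since $(bR)^{2s}=\gamma^{1/4}\to0$, we obtain $\|K_b*g_k\|_2^2\ge(1-o(1))\epsilon$. Also $|K_b*g_k|_s\le L$.

By (10), $\psi=\pm K_b*(v-g_k)$ is nonnegative for one choice of sign, and $\|\psi\|_1=|u_m-\tau|$. The preceding bounds give $\|\psi\|_2\ge(1-o(1))\sqrt\epsilon$ and $|\psi|_s\le L+o(1)$. The claim follows from $N(\psi)\ge N_s$. ∎

**Lemma 3.** Let $B_1,\dots,B_r$ have size at most $a$, and suppose $B_j\subset B_i\cup B_l$ whenever $i<j<l$. Cut the sequence from left to right into runs, extending each run as long as its union has size at most $d$. Then there are at most $J$ runs.

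*Proof.* Let $i<l$ be the starts of two successive runs. Then $|B_i\cup B_l|=|B_i\cup\dots\cup B_l|\ge d+1$, so $|B_l\setminus B_i|\ge d-a+1$.

By hypothesis, an element of $B_l\setminus B_i$ belongs to every later set. The differences obtained from successive pairs of starts are therefore disjoint subsets of $B_r$. There are at most $\lfloor a/(d-a+1)\rfloor$ of them. ∎

**Lemma 4.** For finite $J$ and $\theta\ge0$, there are $z_0=-\infty$, real $z_1,\dots,z_{J-1}$, $z_J=\infty$, and a probability vector $\lambda$, such that for every $j$,
$$G_J(\theta)=\Phi(z_j)-\Phi(z_{j-1}-\theta)=\int\max_i\lambda_i\varphi(z-i\theta)\,dz. \tag{17}$$
With $G_J(\infty)=1$, the function $G$ is continuous on the compact space $\{1,2,\dots,\infty\}\times[0,\infty]$.

*Proof.* The case $J=1$ of (17) is trivial. For $J\ge2$ and $x\in[0,1]$, define recursively
$$z_j=\Phi^{-1}\{x+\Phi(z_{j-1}-\theta)\},\qquad 1\le j<J,$$
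with $\Phi^{-1}=\infty$ on $[1,\infty)$. The quantity $1-\Phi(z_{J-1}-\theta)$ is continuous in $x$, and moves from $1$ to $0$. It therefore equals $x$ at some $x\in(0,1)$.

For this $x$, the cut points $j\theta+z_j$, $1\le j<J$, are finite and increasing. The rule they define has success probability $x$ under each hypothesis. By monotonicity of the likelihood ratios, it is Bayes for the prior determined by $\lambda_j\varphi(z_j)=\lambda_{j+1}\varphi(z_j-\theta)$. A Bayes rule with constant risk is minimax, which proves (17).

The nearest-mean rule and the uniform prior give $G_\infty\le G_J\le G_\infty+1/J$. A total variation bound gives $|G_J(\theta)-G_J(\theta')|\le J|\theta-\theta'|$. Together these imply continuity. ∎

### Proof of Theorem 2

On the event of Lemma 1, (16) gives $|B(m_0)|\le a\le d/2$. Hence $m_-\le m_0\le m_+$. By (15) and (16), $A=B^+(m_0)\subset B(m_-)\cup B(m_+)$. ∎

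### Proof of Theorem 1(i)

By Lemma 4, it suffices to consider subsequences along which $(J,\theta_n)\to(J_\infty,\theta)$, with infinite limits allowed. We show that $\Pi_n\to G_{J_\infty}(\theta)$.

**No procedure does better.** There is nothing to prove if $J_\infty=1$ or $\theta=\infty$. Otherwise fix a finite $J_0$ with $2\le J_0\le J_\infty$, and fix $\eta>0$.

By mollification and smooth truncation, there is a smooth compactly supported density $\psi$ with $N(\psi)\le(1+\eta)N_s$. In Example 1, choose $w,\Delta$ so that
$$\Delta\|\psi_w\|_2=(1+\eta)\sqrt\epsilon,\qquad \Delta|\psi_w|_s=L/(1+\eta).$$
This rescaling of a near-extremal function is in the spirit of Donoho and Low [19]. It gives $w\asymp\epsilon^{1/(2s)}$. Since $N(\Delta\psi_w)=N(\psi)$,
$$\Delta=\zeta\delta,\qquad \zeta=(1+\eta)^{1+1/s}N(\psi)/N_s\in[1,(1+\eta)^4].$$
Thus $\Delta/w\asymp\epsilon^{1/2-1/(4s)}\to0$. Also $\Delta\|\varphi\|_2=o(\sqrt\epsilon)$ and $\Delta|\varphi|_s=o(1)$, so (9) holds.

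Put $q=d-a+1$. Use $q$ covariates of each type $i^+$ and $i^-$, for $1\le i<J_0$. Use $a-(J_0-1)q\ge0$ covariates of type $*$. These number at most $2a\le p$, and all others have type $0$. The active set $A_j$ under $P_j$ has size $a$, and
$$|A_j\cup A_l|=a+|j-l|\,q>d\qquad(j\ne l).$$
For any procedure, the events $\{A_j\subset\hat A\}$ are therefore disjoint.

Let $n_\pm$ count the responses in $E_\pm$, and put $\mu_\pm=P_1(E_\pm)$. The likelihood ratio of the full sample under $P_j$ relative to $P_1$ is
$$\mathcal L_j=\Big(1-\frac{(j-1)\Delta}{\mu_-}\Big)^{n_-}\Big(1+\frac{(j-1)\Delta}{\mu_+}\Big)^{n_+}.$$
We have $\mu_-\to\tau$ and $\mu_+\to1-\tau$. Hence, under $P_1$, $Z_n=\sigma n^{-1/2}(n_+/\mu_+-n_-/\mu_-)$ is asymptotically standard normal. Taylor expansion gives
$$\log\mathcal L_j=(j-1)\zeta\theta Z_n-\tfrac12(j-1)^2\zeta^2\theta^2+o_P(1).$$

The $\mathcal L_j$ and their limits in law are nonnegative with mean one, so the $\mathcal L_j$ are uniformly integrable. Take $\lambda$ from Lemma 4 for $(J_0,\zeta\theta)$. By disjointness,
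$$\min_jP_j(A_j\subset\hat A)\le\sum_j\lambda_jP_j(A_j\subset\hat A)\le E_1\max_j\lambda_j\mathcal L_j\to G_{J_0}(\zeta\theta).$$
Letting $\eta\to0$ and $J_0\uparrow J_\infty$ gives $\limsup\Pi_n\le G_{J_\infty}(\theta)$.

**The bound is attained.** Fix a finite $\theta'\in[0,\theta)$, or take $\theta'=0$ if $\theta=0$. Let $z_0,\dots,z_J$ be given by Lemma 4 for $(J,\theta')$.

*Step 1: a pilot sample.* Set aside $n_1=\lceil n(\rho/\epsilon)^{1/4}\rceil$ observations. Then $n_1=o(n)$, and $n_1\ge n^{3/4}$ because $\rho\ge1/n$. The rate (3) for sample size $n_1$ is at most $(n/n_1)\rho=o(\epsilon)$.

Hence Lemmas 1 and 2 and relations (15)–(16) apply to the pilot sample. For the rest of this proof, $B,B^+,u_m,m_0$ refer to that sample. Put $\nu=\sigma n_1/\sqrt n\to\infty$.

*Step 2: candidate lists.* Call a rank $m$ admissible if
$$|B(m)|\le a,\qquad B(m)=B^+(m),\qquad B(m)\subset B(m')\ \text{ whenever }|m'-m|\le\theta'\nu .$$

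The rank $m_0$ is admissible with probability tending to one. The first two conditions follow from (16), and the third is trivial if $\theta'=0$. Otherwise fix $\theta''\in(\theta',\theta)$. On each side of $\tau$, the number of pilot $U_i$ within distance $\theta''\sigma/\sqrt n$ is binomial with mean $\theta''\nu\to\infty$. Both counts exceed $\theta'\nu$ with probability tending to one. In that case $|m-m_0|\le\theta'\nu$ implies $|u_m-\tau|\le\theta''\sigma/\sqrt n$. Since $\theta''<\theta$, Lemma 2 gives $A\subset B(m)$.

List the admissible ranks in increasing order, and cut their sets $B(m)$ into runs as in Lemma 3. By (15), there are at most $J$ runs on the event of Lemma 1. Let $\ell_j$ be the last rank in run $j$.

Two admissible ranks within distance $\theta'\nu$ have the same set. The greedy construction never separates consecutive equal sets. Therefore every rank in run $j\ge2$ exceeds $\ell_{j-1}+\theta'\nu$. Since $z_j>z_{j-1}-\theta'$, the numbers $\ell_j+\nu z_j$ increase with $j$.

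*Step 3: choice of a list.* Let $\tilde Q$ be the sample $\tau$-quantile of the other $n-n_1$ responses. Let $\tilde m$ count the pilot responses not exceeding $\tilde Q$. Return the union of the first run $j$ with $\tilde m\le\ell_j+\nu z_j$, or the empty set if there is none. The output has size at most $d$.

Suppose the events above hold and $m_0$ lies in run $j$. The union of this run contains $A$. By Step 2, the run is chosen whenever
$$z_{j-1}-\theta'<(\tilde m-m_0)/\nu\le z_j. \tag{18}$$

The variable $\tilde Z=\sqrt n\{F(\tilde Q)-\tau\}/\sigma$ is independent of the pilot sample, and hence of $j$. Its law does not depend on $P$, and its distribution function converges uniformly to $\Phi$.

Given $\tilde Z$, the difference $\tilde m-m_0$ is the sign of $\tilde Z$ times a binomial variable with mean $\nu|\tilde Z|$. Thus $(\tilde m-m_0)/\nu=\tilde Z+o_P(1)$. By (17), the procedure succeeds with probability at least $G_J(\theta')-o(1)$. Letting $\theta'\to\theta$ completes the proof. ∎

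### Proof of Theorem 1(ii)

Take $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\|\chi\|_2=1$. For $S=\lfloor c\epsilon^{-1/(2s)}\rfloor$ and $\omega\in\{-1,1\}^S$, put
$$g_\omega(x)=\sqrt\epsilon\sum_{l=1}^S\omega_l\,\chi(Sx-l+1).$$
Then $\|g_\omega\|_2^2=\epsilon$. Interpolation between orders $0$ and $\lceil s\rceil$ gives $|g_\omega|_s\le C\sqrt\epsilon S^s\le L$ for small $c$.

Under $P_0$, let $Y$ be uniform on $(0,1)$ and let the covariates be standard normal, all independent. Define $P_{k,\omega}$ by changing the conditional density of $X_k$ given $Y$ to
$$\varphi+\sigma^{-2}\{1(Y\le\tau)-\tau\}g_\omega .$$
This is a density because $\epsilon\to0$. It gives $f_k=\varphi$ and $g_k=g_\omega$, so $P_{k,\omega}\in\mathcal P$.

Let $\mathcal L_k$ be its sample likelihood ratio to $P_0$, averaged over uniform $\omega$. Then
$$E_0\mathcal L_k^2=E_{\omega,\omega'}\Big(1+\sigma^{-2}\!\int\frac{g_\omega g_{\omega'}}\varphi\Big)^n\le\cosh(Cn\epsilon/S)^S\le\exp\big(C\min\{n^2\epsilon^{2+1/(2s)},\,n\epsilon\}\big).$$
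If $\epsilon\le c_0\rho$, then $\epsilon$ is at most $2c_0$ times one of the two terms in (3). For small $c_0$, the last bound is thus at most $\sqrt p$. By Cauchy–Schwarz,
$$\frac1p\sum_kE_0[\mathcal L_k1(k\in\hat A)]\le p^{1/4}(d/p)^{1/2}.$$
Decreasing $c_0$ further makes the second moments at most $p^{1/4}$, and the right side improves to $p^{1/8}(d/p)^{1/2}\le p^{-1/8}\to0$. The left side bounds the worst-case success probability from above. ∎

### Proof of Theorem 3

**Part (i).** Here $h\asymp\epsilon^{1/(2s)}$, so $h_*\le h\le1$ and $\alpha_h=o(\epsilon)$. By (12), $W_h(g_k)\ge e^{-1/2}\epsilon/2$ for $k\in A$.

For $m=\lceil n\tau\rceil$, we have $u_m-\tau=O_P(n^{-1/2})$. Put $v_k=g_{k,u_m}-g_k$. Then $\|v_k\|_1=|u_m-\tau|$, and for finite $\Lambda$, $\|v_k\|_\infty\le M\Lambda|u_m-\tau|$. Since $W_h(v_k)\le\min\{\|v_k\|_2^2,\ \|K_h\|_\infty\|v_k\|_1^2\}$,
$$\max_kW_h(v_k)\le\min\{M\Lambda,1/h\}\,|u_m-\tau|^2=o_P(\epsilon).$$
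The last step uses $\epsilon/r_n\to\infty$.

Now apply (13) and the triangle inequality for $W_h^{1/2}$. The largest inactive statistic is at most $o_P(\epsilon)$. All active statistics exceed $\epsilon/10$ with probability tending to one.

**Calibration for (ii) and (iii).** Since $n\epsilon\to\infty$ and $\epsilon=o(\Lambda/n)$, we have $\Lambda\to\infty$. In Example 1, fix $\psi$ and take
$$w=C\max\{\epsilon^{1/(2s)},1/\Lambda\},\qquad \Delta\|\psi_w\|_2=2\sqrt\epsilon .$$
Then $w\to0$, $\Delta/w\asymp\sqrt{\epsilon/w}\to0$, and $n\Delta^2\asymp n\epsilon w\to0$.

For large $C$ we have $\Delta|\psi_w|_s\le L/2$, so (9) holds. The conditional density of $F(Y)$ given $X_k$ is at most $2+\sup(\psi_w/\varphi)$, which is at most $\Lambda$ for large $C$. Thus (A.4) holds too.

**Part (iii).** With this calibration, the impossibility argument for Theorem 1(i) applies with $\mathcal L_j\to1$ in probability. It bounds the value by $1/J+o(1)$. The reverse inequality follows from Theorem 1(i), since $\mathcal P_\Lambda\subset\mathcal P$ and $\theta_n\to0$.

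**Part (ii).** Use $P_2$ with $J_0=3$. Place one covariate of type $1^+$ and one of type $2^-$ at uniformly random distinct positions, and give all others type $0$. Both special covariates are active. Since $\sqrt n\Delta\to0$, the probability that $\hat Q_\tau\in I_1\cup I_2$ tends to zero.

Condition on $\hat Q_\tau=y_*$ and on the signs of $y_i-y_*$. Given the positions, the observations are then independent. Each response has the law of $Y$ conditioned on one of $Y<y_*$, $Y=y_*$ or $Y>y_*$.

Suppose $y_*$ lies to the left of $I_1$. The function $c_{1^+}$ vanishes on $(-\infty,y_*]$ and has mean zero, so its mean under each of the three conditional laws is zero. Moreover $c_{1^+}c_{2^-}=0$ identically. In each observation, the two special covariates therefore have a joint density of the form
$$\varphi(x)\{\varphi(x')+b\,v(x')\}$$
for a number $b$.

Thus the covariate of type $1^+$ is standard normal and independent of everything else available to the procedure. Given also the position of type $2^-$, the law of those data does not depend on the position of type $1^+$. That covariate is retained with probability at most $d/(p-1)$.

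If $y_*$ lies to the right of $I_2$, the same argument applies with the two types exchanged. The success probability, averaged over positions, is at most $d/(p-1)+o(1)$. This tends to zero whenever $d=o(p)$. ∎
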